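# THE EXACT COST OF FIXING A BIASED SAMPLING DESIGN IN ADVANCE WHEN ESTIMATING A DISCRETE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Gill, Vardi and Wellner (1988) asked how the biasing functions in a biased sampling model should be chosen. The optimal choice depends on the unknown distribution $G$, so a pilot sample seems necessary.

We show that it is nearly superfluous when a discrete $G$ is estimated as a whole and arbitrary biasing functions are allowed. Give each observation its own biasing function, with independent positive stable values. For finitely supported $G$ with small atoms, this design needs asymptotically $3/2$ times as many observations in total variation as the best design based on knowledge of $G$. The factor is $2$ for Hellinger loss and $1/2+1/p$ for $\ell^p$ loss with $p\le2$. No fixed design has a smaller worst-case factor, and for $p>2$ none has a finite one.

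On any countable set and at every sample size, a tempered version of the design is within a universal constant of the best sequential design in total variation or Hellinger risk. This holds whenever no atom exceeds $1/2$, even if the sequential design is told every probability to within a factor of two.

We also prove that under the stable design Vardi's estimator is asymptotically Gaussian and efficient in $\ell^1$ whenever $\sum G\{x\}^{2/3}<\infty$.

*AMS 2020 subject classifications.* Primary 62K05, 62G05; secondary 62D05, 60E07, 60F17.

*Key words and phrases.* Biased sampling, nonadaptive design, nonparametric maximum likelihood, positive stable laws, power allocation, sequential design, Vardi's estimator.

## 1. Introduction: Fixed designs and stable biasing functions.

*The design problem.* Let $G$ be an unknown probability measure on $\mathbf X$, and write $G(h)=\int h\,dG$. A function $w\ge0$ with $0<G(w)<\infty$ defines the biased distribution

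$$F_w(A)=G(1_Aw)/G(w).$$

In the model of Vardi (1985), independent samples are taken from $F_{w_1},\dots,F_{w_s}$. Gill, Vardi and Wellner (1988), hereafter GVW, proved that the nonparametric maximum likelihood estimator $\mathbb G_n$ is efficient for a given design. Their Problem 6.1 asks for the best design. In both cases they solve, the answer depends on $G$, and they raise the possibility of a two-step procedure. Such dependence is usual in nonlinear problems [Chernoff (1953)].

**EXAMPLE 1.1 (Total variation).** Let $\mathbf X=\mathbb N$ and $g_x=G\{x\}$. The points may stand for strata of a larger space. If we sample from a single biased law $(q_x)$, the relative error in $g_x$ is roughly $(nq_x)^{-1/2}$, and the $\ell^1$ error is roughly $\sum g_x(nq_x)^{-1/2}$. Ordinary sampling gives $n^{-1/2}\sum g_x^{1/2}$. The best allocation is $q_x\propto g_x^{2/3}$, which gives

$$n^{-1/2}\Big(\sum g_x^{2/3}\Big)^{3/2}.$$

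The gain can be arbitrarily large. But it requires $w(x)=g_x^{-1/3}$, so the design depends on everything that is to be estimated.

We ask how much is lost when all biasing functions must be chosen before sampling, with no information about $G$.

*Designs and their information.* A *design* is a probability distribution $\Lambda$ on biasing functions. We draw $w_1,\dots,w_n$ independently from $\Lambda$, draw $X_i$ from $F_{w_i}$, and record the pairs $(w_i,X_i)$. The design is *fixed* if it does not depend on $G$. A finitely supported $\Lambda$ gives Vardi's model with multinomial sample sizes.

In a *sequential* design, $w_i$ may be any randomized function of the earlier observations. If $G(w)$ is $0$ or $\infty$, the draw returns nothing and we put $F_w=0$.

For bounded $f$ and $h$ define

$$I_\Lambda(f)=\int \operatorname{Var}_{F_w}(f)\,d\Lambda(w),\qquad K_\Lambda(h)=\sup_f\frac{\operatorname{Cov}_G(h,f)^2}{I_\Lambda(f)},\tag{1.1}$$

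with $0/0=0$. Here $I_\Lambda(f)$ is the Fisher information for the path $G_t\propto e^{tf}G$, and $K_\Lambda(h)$ is the information bound for $G(h)$. For finitely supported $\Lambda$, $I_\Lambda$ is the quadratic form of the information operator in Section 3 of GVW. The information per observation of a sequential design also has the form (1.1), with $\Lambda$ the average law of the $w_i$ under $G$.

*How to allocate without knowing $G$: A heuristic.* For $0<\alpha<1$, call $\xi>0$ *$\alpha$-stable* if $Ee^{-u\xi}=e^{-u^\alpha}$. Its density is positive and continuous on $(0,\infty)$, and $P(\xi>y)\sim y^{-\alpha}/\Gamma(1-\alpha)$. The *stable design* $\Lambda_\alpha$ on $\mathbb N$ takes the values $w(x)$ to be independent and $\alpha$-stable.

The sum $G(w)=\sum g_xw(x)$ is then dominated by a few terms, and the chance that $x$ supplies one of them is proportional to $g_x^\alpha$. Thus the unknown normalizing constant performs the allocation for us. Something is lost, because a draw from a law concentrated on one point says nothing about the relative sizes of the $g_x$. We shall see that exactly a fraction $\alpha$ of the information remains, and that no fixed design does better.

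*Earlier work.* Allocations proportional to a power of known stratum sizes are standard in surveys [Bankier (1988)]. Llorente and Martino (2025) review optimal importance densities and their iterative implementation, and Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) choose sampling intensities sequentially. Efromovich (2004) compares biased and direct samples for density estimation. Harding, Singh and Kandasamy (2026) divide a budget among given biased sources.

The closest work on fixed designs concerns testing with indicator biasing functions. There random sets give polylogarithmic sample sizes [Kamath and Tzamos (2019)], and a logarithmic loss relative to sequential designs is unavoidable [Acharya, Canonne and Kamath (2018)].

The moment formulas for normalized stable variables used below are classical [Kingman (1975), Pitman and Yor (1997)]. That stable multipliers turn $g$ into $g^\alpha$ is familiar from frailty models [Hougaard (1986)] and discrete choice [Cardell (1997)]. Related random scalings are used for data streams [Indyk (2006), Andoni, Krauthgamer and Onak (2011)]. A trimmed $2/3$-norm like the one in Theorem 2.3 governs identity testing [Valiant and Valiant (2017)]. Our contribution is the use of these laws as designs, their optimality, and the limit theory for $\mathbb G_n$ under them.

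Section 2 states the main results, and Section 3 gives the lower bounds. Examples follow in Section 4, the remaining proofs in Section 5, and open problems in Section 6.

## 2. Main results: Information, risk and asymptotic theory.

*The information identity.* The first result holds on any sample space. Let $v_1,v_2,\dots$ be finitely or countably many biasing functions, and put $W_t=G(v_t)\in(0,\infty)$.

**THEOREM 2.1.** *Let $0<\alpha<1$ and $\sum W_t^\alpha<\infty$. Let $\Lambda$ be the law of $w=\sum\xi_tv_t$, with independent $\alpha$-stable $\xi_t$. Put $q_t=W_t^\alpha/\sum_rW_r^\alpha$ and $Q=\sum q_tF_{v_t}$. Then each $X_i$ has law $Q$, and*

$$I_\Lambda(f)=\alpha\operatorname{Var}_Q(f)+(1-\alpha)\sum_tq_t\operatorname{Var}_{F_{v_t}}(f).\tag{2.1}$$

For disjoint strata, (2.1) is the information of a stratified sample enriched by a fraction $\alpha$ of draws from $Q$; compare Example 1.3b of GVW. Its sampling fractions follow $G$, although $\Lambda$ is fixed.

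From now on $\mathbf X=\mathbb N$, except in Section 4. Write

$$H=\sum_xg_x^\alpha,\qquad q_x=g_x^\alpha/H,\qquad Q=(q_x).$$

For the stable design, (2.1) becomes

$$I_{\Lambda_\alpha}(f)=\alpha\operatorname{Var}_Q(f).\tag{2.2}$$

*The cost of a fixed design.* For $a,p>0$ consider the loss $\sum g_x^{a-p}|\hat g_x-g_x|^p$, summed over the support of $G$. In the Gaussian limit of an efficient estimator, the sample size needed for a given expected loss is proportional to

$$R(\Lambda,G)=\Big(\sum_xg_x^{a-p}K_\Lambda(1_{\{x\}})^{p/2}\Big)^{2/p}.$$

Let $R^*(G)=\inf_\Lambda R(\Lambda,G)$ be the value for a designer who knows $G$. Let $\mathcal G_\delta$ be the set of finitely supported $G$ with $\max g_x\le\delta$. The *cost of fixing the design* is

$$c(\delta)=\inf_\Lambda\ \sup_{G\in\mathcal G_\delta}\ \frac{R(\Lambda,G)}{R^*(G)}.\tag{2.3}$$

Neither the size of the support nor the smallest probability is restricted.

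**THEOREM 2.2 (Exact cost).** *Let $0<\delta<1$ and $\alpha=2a/(p+2)$.*

(i) *If $\alpha\le1$, then*

$$\frac1\alpha\le c(\delta)\le\frac1\alpha\,\frac{1+\delta}{(1-\delta)^2}.$$

*The upper bound is achieved by $\Lambda_\alpha$ if $\alpha<1$, and by ordinary sampling if $\alpha=1$.*

(ii) *If $\alpha>1$, then $c(\delta)=\infty$.*

(iii) *If $\alpha<1$, the supremum in (2.3) is infinite for every design with finitely many biasing functions, and for every design whose biasing functions are indicators.*

| Loss | $(a,p)$ | $\alpha$ | $\lim_{\delta\to0}c(\delta)$ |
|---|---|---|---|
| Total variation | $(1,1)$ | $2/3$ | $3/2$ |
| Chi-square, or locally squared Hellinger | $(1,2)$ | $1/2$ | $2$ |
| $\ell^p$, $p\le2$ | $(p,p)$ | $2p/(p+2)$ | $1/2+1/p$ |
| $\ell^p$, $p>2$ | $(p,p)$ | $2p/(p+2)$ | $\infty$ |

By (iii), a bounded cost forces the number of samples to grow with $n$ when $\alpha<1$. This is the regime of Problem 6.2 of GVW.

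*Finite samples.* An information bound can be misleading when most atoms are never observed. The next result needs no asymptotics and allows $H=\infty$. For $p\ge1$ put $\alpha=2/(p+2)$ and

$$L_p(\hat G,G)=\sum_x|\hat g_x^{1/p}-g_x^{1/p}|^p .$$

Thus $L_1$ is the $\ell^1$ distance and $L_2$ is the squared Hellinger distance. With the masses arranged as $g_{(1)}\ge g_{(2)}\ge\cdots$, define

$$r_n(G)=\inf_{k\ge0}\Big\{n^{-p/2}\Big(\sum_{j\le k}g_{(j)}^\alpha\Big)^{1/\alpha}+\sum_{j>k}g_{(j)}\Big\}.\tag{2.4}$$

Note that $n^{p/2}r_n(G)$ increases to $H^{1/\alpha}\le\infty$.

The *tempered design* $\Lambda_{\alpha,n}$ takes the $w(x)$ independent, with

$$Ee^{-uw(x)}=\exp\{-[(1+u)^\alpha-1]/n\}.\tag{2.5}$$

This is an exponentially tilted stable law [Hougaard (1986)], and is inverse Gaussian when $p=2$. Let $N_x$ count the observations equal to $x$, and let $\tilde{\mathbb G}_n$ have masses proportional to $N_x^{1/\alpha}$.

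**THEOREM 2.3 (Risk at every sample size).** *There is a constant $C_p$ such that, under $\Lambda_{\alpha,n}$,*

$$E\,L_p(\tilde{\mathbb G}_n,G)\le C_p\,r_n(G)$$

*for every $n\ge1$ and every distribution $G$ on $\mathbb N$.*

Theorem 3.1 gives a matching lower bound for all sequential designs, at every $G$ with $\max g_x\le1/2$.

*Vardi's estimator.* The estimator $\tilde{\mathbb G}_n$ ignores the recorded $w_i$. Vardi's estimator uses them, and it attains the sharp constant even on an infinite set. It maximizes $\prod_iF_{w_i}\{X_i\}$ over $G$. When all weights are positive it exists uniquely and is supported on the observations [Vardi (1985); Theorem 1.1 of GVW].

**THEOREM 2.4 (CLT for $\mathbb G_n$).** *Use the design $\Lambda_{2/3}$, and suppose $\sum g_x^{2/3}<\infty$. Then $\sqrt n(\mathbb G_n-G)$ converges in distribution in $\ell^1$ to the Gaussian vector*

$$\mathbb Z_x=g_x\Big(Y_x-\sum_yg_yY_y\Big),$$

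*where the $Y_x$, indexed by the support of $G$, are independent $N(0,3/(2q_x))$.*

By (2.2), $\operatorname{Var}\sum h(x)\mathbb Z_x=K_{\Lambda_{2/3}}(h)$ for bounded $h$. So the limiting covariance is the information bound, and it is exactly $3/2$ times that of the design in Example 1.1.

**REMARK 2.1.** By the Borisov–Durst theorem, the ordinary empirical distribution satisfies the CLT in $\ell^1$ if and only if $\sum g_x^{1/2}<\infty$ [Dudley (1999), Section 7.3]. One fixed design relaxes this to $\sum g_x^{2/3}<\infty$. If that sum diverges and $\max g_x\le1/2$, Theorem 3.1 shows that no sequential design has $\ell^1$ risk $O(n^{-1/2})$ uniformly near $G$.

## 3. Optimality of the stable designs.

*Comparison with other fixed designs.* In this subsection $\alpha=2a/(p+2)$. For $B\subset\mathbb N$ put

$$H(B)=\sum_{x\in B}g_x^\alpha,\qquad I(B)=\sum_{x\in B}I_x,\qquad I_x=\int F_w\{x\}(1-F_w\{x\})\,d\Lambda(w).$$

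Clearly $I(B)\le\int F_w(B)\,d\Lambda\le1$.

**LEMMA 3.1.** *Let $G\in\mathcal G_\delta$. For every $\Lambda$ and $B$,*

$$R(\Lambda,G)\ge(1-\delta)^2H(B)^{1+2/p}/I(B).\tag{3.1}$$

*Moreover $R^*(G)\le4H^{1+2/p}$. If $\alpha\le1$, the one-sample design with law $Q$ has $R\le(1+\delta)H^{1+2/p}$.*

**PROOF.** Taking $f=1_{\{x\}}$ in (1.1) gives $K_\Lambda(1_{\{x\}})\ge(1-\delta)^2g_x^2/I_x$. Hölder's inequality gives

$$H(B)\le\Big(\sum_{x\in B}g_x^aI_x^{-p/2}\Big)^{2/(p+2)}I(B)^{p/(p+2)},$$

and (3.1) follows.

For a one-sample design with law $\pi$, the Cauchy–Schwarz inequality gives

$$K(1_{\{x\}})=\sum_y\frac{g_y^2(1_{\{y=x\}}-g_x)^2}{\pi_y}\le g_x^2\Big(\frac1{\pi_x}+\sum_y\frac{g_y^2}{\pi_y}\Big).$$

For $\pi=(Q+G)/2$ this is at most $4g_x^2/q_x$. For $\pi=Q$ and $\alpha\le1$ it is at most $(1+\delta)g_x^2/q_x$, because $g_x^\alpha\sum_yg_y^{2-\alpha}\le\delta$. Finally $\sum g_x^aq_x^{-p/2}=H^{1+p/2}$. □

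**PROOF OF THE LOWER BOUNDS IN THEOREM 2.2.** Fix $\Lambda$. We describe each $G$ by unnormalized masses.

(i) The case $\alpha=1$ is trivial, so let $\alpha<\beta<1$ and $1/\beta<\nu<1/\alpha$. Give the points of $B=\{1,\dots,d\}$ masses $e^{T_x}$, where the $T_x$ are independent exponential variables with rate $\beta$. Give $k\ge1/\delta$ further points mass $d^\nu$ each.

For fixed $w$, the derivative of $F_w\{x\}$ with respect to $T_x$ is $F_w\{x\}(1-F_w\{x\})$. Integrating by parts against $\beta e^{-\beta t}$, and dropping the negative boundary term, we get

$$E\big[F_w\{x\}(1-F_w\{x\})\big]\le\beta\,EF_w\{x\}.$$

Sum over $B$ and integrate over $w$. This gives

$$\text{(a)}\qquad E\,I(B)\le\beta .$$

As $d\to\infty$, we have $\max e^{T_x}\le d^\nu$ with probability tending to one, and then $G\in\mathcal G_{1/k}$. Also $H(B)/H\ge d/(d+kd^{\nu\alpha})\to1$. By (a), some such $G$ has $I(B)\le\beta+o(1)$. Lemma 3.1 now bounds the supremum in (2.3) below by

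$$\frac{(1-1/k)^2}{(1+1/k)\,\beta}.$$

Let $k\to\infty$ and $\beta\downarrow\alpha$.

For (ii) and (iii), Lemma 3.1 shows that it suffices to find, for each small $\eta>0$, a $G\in\mathcal G_\delta$ and a set $B$ with

$$\text{(b)}\qquad H(B)\ge H/2,\qquad \int F_w(B)\,d\Lambda\le7\eta .$$

(ii) Choose $x$ uniformly from $\{1,\dots,d\}$. Give it mass $\eta d\ge1$, give the other $d-1$ points mass $1$, and let $B=\{x\}$. Then $F_w(B)\le\eta d\,w(x)/\sum_{y\le d}w(y)$, whose mean over $x$ is at most $\eta$. Also $\max g_y\le\eta$. Since $\alpha>1$, we have $H(B)/H\to1$ as $d\to\infty$. So (b) holds for some $x$.

(iii) Suppose first that $\Lambda$ is carried by $w_1,\dots,w_s$. Pass to an infinite subsequence of $\mathbb N$ along which each $w_i$ is monotone. On its first $2k+d$ terms, with $k\ge1/\delta$, give mass $M=d/(\eta k)$ to the first $k$ and the last $k$. Give mass $1$ to each point of the middle block $B$.

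For each $i$, there are $k$ heavy points whose weights are at least $\max_Bw_i$. Hence $F_{w_i}(B)\le d/(kM)=\eta$. Since $\alpha<1$, (b) holds for large $d$.

Suppose next that $\Lambda$ is carried by indicators. For $1\le j\le\lceil1/\eta\rceil$ choose $k_j$, $d_j$ and $M_j=d_j/(\eta k_j)$ successively so that

$$k_1\ge1/\delta,\qquad M_j\ge1,\qquad k_jM_j^\alpha\le d_j,\qquad k_{j+1}>d_j/\eta^2 .$$

Fix $D\ge\max_j(k_j+d_j)$. Form $G_j$ by placing $k_j$ points of mass $M_j$, and a set $B_j$ of $d_j$ points of mass $1$, uniformly at random in $\{1,\dots,D\}$.

Let $w$ equal $1$ on a fraction $\rho$ of $\{1,\dots,D\}$. Then $EF_w(B_j)\le\rho d_j$. The number of heavy points with $w=1$ has mean $\rho k_j$ and variance at most $\rho k_j$. Splitting according to whether it is below half its mean gives

$$EF_w(B_j)\le4/(\rho k_j)+2\eta .$$

Thus $EF_w(B_j)\le6\eta$ unless $\rho\in[\eta/d_j,\,1/(\eta k_j)]$. These intervals are disjoint, so averaging over $j$ and $w$ gives (b) for some $j$ and some placement. □

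*Comparison with sequential designs.* Now let $p\ge1$ and $\alpha=2/(p+2)$, so that $1/\alpha=1+p/2$. Put

$$\mathcal N(G)=\{G':\ g_x/2\le g'_x\le2g_x\text{ for all }x\}.$$

**THEOREM 3.1.** *There is a constant $c_p>0$ with the following property. Let $n\ge1$ and $\max g_x\le1/2$. For every sequential design with $n$ draws and every estimator $\hat G$, both of which may depend on $G$,*

$$\sup_{G'\in\mathcal N(G)}E_{G'}L_p(\hat G,G')\ge c_p\,r_n(G).$$

On $\mathcal N(G)$ we have $r_n(G')\le2r_n(G)$. The single procedure of Theorem 2.3 is therefore minimax up to a constant, among sequential procedures, on all these neighborhoods at once.

We first rewrite $r_n$. Put $\varphi(t)=(1+t)^\alpha-1$ and $b(t)=\min(t,t^\alpha)$, so that $(2^\alpha-1)b\le\varphi\le b$. Let $\tau>0$ be the unique solution of

$$\sum_x\varphi(g_x/\tau)=n.\tag{3.2}$$

**LEMMA 3.2.** *The ratio $r_n(G)/(n\tau)$ lies between positive constants depending only on $p$.*

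**PROOF.** Write $H_k=\sum_{j\le k}g_{(j)}^\alpha$ and $T_k=\sum_{j>k}g_{(j)}$. For each $k$, (3.2) gives $n\le\tau^{-\alpha}H_k+\tau^{-1}T_k$. One of the two terms is at least $n/2$, so

$$n\tau\le2^{1/\alpha}n^{-p/2}H_k^{1/\alpha}+2T_k.$$

Conversely, if $k$ counts the masses exceeding $\tau$, then $\tau^{-\alpha}H_k+\tau^{-1}T_k\le n/(2^\alpha-1)$. Both terms of (2.4) are then at most a constant times $n\tau$. □

**PROOF OF THEOREM 3.1.** We use Assouad's method, in the sequential form of Arias-Castro, Candès and Davenport (2013). Label the support so that $g_1\ge g_2\ge\cdots$. For each $j$ with $g_{2j}>0$ put

$$b_j=b(g_{2j}/\tau),\qquad \varepsilon_j=\tfrac1{12}\min(1,b_j^{-1/2}).$$

Then $g_{2j}\varepsilon_j^p=12^{-p}\tau b_j$.

Since $b$ is increasing and subadditive and $g_1\le1/2$, we have $b(g_1/\tau)\le\sum_{x\ge2}b(g_x/\tau)$. Hence (3.2) and the ordering give $\sum b_j\ge n/4$.

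For independent fair signs $\sigma_j$, define $G_\sigma\in\mathcal N(G)$ by moving mass $\sigma_j\varepsilon_jg_{2j}$ from $2j-1$ to $2j$. Reversing $\sigma_j$ multiplies $G_\sigma$ by $e^f$, where $f$ vanishes off this pair and $|f|\le3\varepsilon_j$. For any $w$, the Kullback–Leibler divergence between the two biased laws is

$$\log F_w(e^f)-F_w(f)\le F_w(e^f-1-f)\le9\varepsilon_j^2F_w\{2j-1,2j\}.$$

Let $m_j$ be the expected number of observations in the pair, averaged over $\sigma$, so that $\sum m_j\le n$. By the chain rule and the inequalities of Pinsker and Jensen, the average total variation distance between the two laws of the whole experiment is at most $3\varepsilon_j\sqrt{m_j}$.

Whatever the estimate at $2j$, its losses under the two signs sum to at least $cg_{2j}\varepsilon_j^p$, where $c>0$ depends only on $p$. The Bayes risk is therefore at least

$$c'\tau\sum_jb_j(1-3\varepsilon_j\sqrt{m_j})\ \ge\ c'\tau\Big(\sum b_j-\tfrac14\sqrt{n\textstyle\sum b_j}\Big)\ \ge\ c'n\tau/8 .$$

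Lemma 3.2 completes the proof. □

## 4. Examples and applications.

**EXAMPLE 4.1 (Zipf's law).** Let the ordered masses be proportional to $j^{-\beta}$, with $\beta>1$. The ordinary empirical distribution has $L_1$ risk of order $\sum\min(g_x,\sqrt{g_x/n})$ and $L_2$ risk of order $\sum\min(g_x,1/n)$. Evaluating these sums and (2.4) gives the following orders.

| Loss | Range | Empirical distribution | Tempered design |
|---|---|---|---|
| $L_1$ | $1<\beta<3/2$ | $n^{-(\beta-1)/\beta}$ | $n^{-(\beta-1)}$ |
| $L_1$ | $3/2<\beta<2$ | $n^{-(\beta-1)/\beta}$ | $n^{-1/2}$ |
| $L_2$ | $1<\beta<2$ | $n^{-(\beta-1)/\beta}$ | $n^{-(\beta-1)}$ |
| $L_2$ | $\beta>2$ | $n^{-(\beta-1)/\beta}$ | $n^{-1}$ |

The design uses neither $\beta$ nor the ranking of the atoms.

**EXAMPLE 4.2 (Densities with heavy tails).** Let $G$ have a density $g$ on $\mathbb R^k$ with $\log g$ Lipschitz. Partition the space into cubes of side $\ell\le1$, apply Theorem 2.3 to the cubes, and form the histogram. The approximation error in the loss $\int|\hat g^{1/p}-g^{1/p}|^p$ is $O(\ell^p)$. The cube probabilities satisfy $H\le C\ell^{k(\alpha-1)}\int g^\alpha$, so the risk is at most

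$$C\ell^p+C(n\ell^k)^{-p/2}\Big(\int g^\alpha\Big)^{1/\alpha}.$$

Taking $\ell=n^{-1/(k+2)}$ gives the compact-support rate $n^{-p/(k+2)}$ whenever $\int g^\alpha<\infty$. For $p=1$ this includes the Cauchy density, for which $\int\sqrt g=\infty$.

**EXAMPLE 4.3 (Strata of unknown size).** Let $v_t=1_{D_t}$ for a finite partition of an arbitrary space. Under the design of Theorem 2.1, an observation falls in $D_t$ with probability proportional to $G(D_t)^\alpha$, and then has law $G(\cdot\mid D_t)$. This realizes power allocation, in expectation, without knowledge of the stratum probabilities. By (2.1), no information about the distributions within strata is lost. The factor $\alpha$ affects only comparisons between strata.

**EXAMPLE 4.4 (Flat histograms and a single probability).** Given $v_1,\dots,v_s$, iterative methods such as that of Wang and Landau (2001) aim to sample from $Q_0=s^{-1}\sum F_{v_t}$. Suppose only that $W_t/W_r\le e^L$ for all $t,r$, where $L>1$. With $\alpha=1/L$ we have $q_t\ge1/(es)$, so Theorem 2.1 gives a fixed design with

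$$I_\Lambda(f)\ge(eL)^{-1}\operatorname{Var}_{Q_0}(f)\qquad\text{for all bounded }f.$$

The order $L$ cannot be improved in general. On two points let $y=\log(g_1/g_2)$. For any fixed design, $I_\Lambda(1_{\{1\}})$ is the derivative in $y$ of $\int F_w\{1\}\,d\Lambda$, so its integral over $y$ is at most $1$. At some $y\in[-L,L]$ it is at most $1/(2L)$, whereas $Q_0$ gives $1/4$.

In this two-point case $Q_0$ comes from GVW's optimal biasing function $|h-G(h)|$, with $h=1_{\{1\}}$. Their two-step procedure for a mean therefore cannot be replaced at bounded cost. The example also shows that Theorem 2.2 needs a restriction on the largest atom.

## 5. Proofs.

*The information identity and the risk bounds.*

**PROOF OF THEOREM 2.1.** Let $H=\sum W_t^\alpha$. The sum $G(w)=\sum W_t\xi_t$ has Laplace transform $e^{-Hu^\alpha}$, so it is finite and positive. We have $F_w=\sum P_tF_{v_t}$ with $P_t=W_t\xi_t/G(w)$. Use $y^{-1}=\int_0^\infty e^{-uy}du$ and $y^{-2}=\int_0^\infty ue^{-uy}du$. For $t\ne r$,

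$$EP_t=\int_0^\infty\alpha W_t^\alpha u^{\alpha-1}e^{-Hu^\alpha}du=q_t,$$

$$EP_tP_r=\int_0^\infty\alpha^2W_t^\alpha W_r^\alpha u^{2\alpha-1}e^{-Hu^\alpha}du=\alpha q_tq_r .$$

Since $\sum P_t=1$, it follows that $EP_t^2=\alpha q_t^2+(1-\alpha)q_t$. Thus $EF_w=Q$ and

$$E[F_w(f)^2]=\alpha Q(f)^2+(1-\alpha)\sum q_tF_{v_t}(f)^2 .$$

Subtracting from $Q(f^2)$ gives (2.1). □

**PROOF OF THE UPPER BOUND IN THEOREM 2.2.** By (2.2) and Lemma 3.1, $R(\Lambda_\alpha,G)\le\alpha^{-1}(1+\delta)H^{1+2/p}$. For $\alpha=1$ the same holds for ordinary sampling, since then $Q=G$. By (3.1), $R^*(G)\ge(1-\delta)^2H^{1+2/p}$. □

**PROOF OF THEOREM 2.3.** Constants here depend only on $p$. The weights are positive with mean $\alpha/n$, so $0<G(w)<\infty$ almost surely.

Put $\Psi(u)=n^{-1}\sum_y\varphi(ug_y)$, and let $U$ satisfy $P(U>u)=e^{-\Psi(u)}$. This is the usual latent variable for a normalized random measure [James, Lijoi and Prünster (2009)]. The count $N_x$ is binomial, and the calculation in the proof of Theorem 2.1 gives its mean as

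$$m_x=\int_0^\infty g_x\varphi'(ug_x)e^{-\Psi(u)}du=E\varphi(Ug_x).$$

Let $\kappa=(EU^\alpha)^{1/\alpha}$, which is finite because $\Psi$ grows at least like $u^\alpha$. Put $y_x=(\kappa g_x)^\alpha$. We have $t^\alpha-1\le\varphi(t)\le t^\alpha$, and (3.2) gives $P(U>1/\tau)=1/e$. Therefore

$$\text{(a)}\qquad y_x-1\le m_x\le y_x,\qquad 1/\kappa\le e^{1/\alpha}\tau .$$

Put $\nu=1/(\alpha p)=1/p+1/2$ and $\bar g_x=N_x^{1/\alpha}/\kappa$. Then

$$|\bar g_x^{1/p}-g_x^{1/p}|^p=\kappa^{-1}|N_x^\nu-y_x^\nu|^p .$$

Suppose $y_x\ge2$. By (a) and the binomial moment bounds, $E|N_x-y_x|^r\le C_ry_x^{r/2}$ for each $r>0$. If $p\ge2$, then $\nu\le1$ and

$$|N_x^\nu-y_x^\nu|\le y_x^{\nu-1}|N_x-y_x|.$$

If $p<2$, the same bound holds up to a constant after adding $|N_x-y_x|^\nu$, and in this case $\nu p/2\le1$. Since $p(\nu-1)+p/2=1$, both cases give

$$\text{(b)}\qquad E|N_x^\nu-y_x^\nu|^p\le Cy_x\le2Cm_x .$$

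Suppose $y_x<2$. Then $m_x<2$, and

$$\text{(c)}\qquad E|N_x^\nu-y_x^\nu|^p\le EN_x^{1/\alpha}+y_x^{1/\alpha}\le Cm_x+\kappa g_x .$$

For these $x$, (a) gives $g_x\le C\tau$, and hence $g_x\le C'\tau\varphi(g_x/\tau)$.

Sum (b) and (c), using $\sum m_x=n$, (a) and (3.2). The result is

$$E\|\bar g^{1/p}-g^{1/p}\|_p^p\le Cn\tau .$$

The vector $g^{1/p}$ has unit $\ell^p$ norm, so normalizing $\bar g^{1/p}$ at most doubles its distance from $g^{1/p}$. The normalized masses are those of $\tilde{\mathbb G}_n$, and Lemma 3.2 finishes the proof. □

*The limit theorem for Vardi's estimator.* Take $\alpha=2/3$, and discard the points of zero mass. Constants may now depend on $G$, but not on $x$ or $n$. Write $F_i=F_{w_i}$. For a nonzero, finitely supported vector $\gamma\ge0$ put

$$F_i^\gamma\{x\}=\frac{\gamma_xw_i(x)}{\sum_y\gamma_yw_i(y)}.$$

Let $A$ be the set of observed points. Vardi's estimator satisfies the likelihood equations

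$$\sum_iF_i^\gamma\{x\}=N_x\qquad\text{for all }x.\tag{5.1}$$

**LEMMA 5.1 (Comparison).** *Let $\gamma$ and $\gamma'$ have support $A$, and let $\varnothing\ne B\subset A$. Suppose that $\sum_iF_i^\gamma\{y\}\le\sum_iF_i^{\gamma'}\{y\}$ for all $y\in A\setminus B$, where $i$ ranges over a given nonempty set. Then $\gamma/\gamma'$ attains its maximum on $B$.*

**PROOF.** Otherwise the ratio is nonconstant and is largest at some $y\notin B$. All weights are positive, so $F_i^\gamma\{y\}>F_i^{\gamma'}\{y\}$ for every $i$, a contradiction. □

**LEMMA 5.2 (Splitting a stable variable).** *For $x\ne1$ let*

$$V=g_1w(1)+g_xw(x),\qquad P=g_xw(x)/V,\qquad z=g_1^\alpha+g_x^\alpha,\qquad\rho=g_x^\alpha/z .$$

*Then $\xi=z^{-1/\alpha}V$ is $\alpha$-stable, and*

$$E(P\mid V)=\rho,\qquad E(P(1-P)\mid V)=\rho(1-\rho)\chi(\xi),$$

*where $\chi$ is positive almost everywhere and does not depend on $x$.*

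**PROOF.** Differentiating the Laplace transforms of $w(1)$ and $w(x)$ gives

$$E[P\xi e^{-u\xi}]=\rho E[\xi e^{-u\xi}],\qquad E[P(1-P)\xi^2e^{-u\xi}]=\rho(1-\rho)\alpha^2u^{2\alpha-2}e^{-u^\alpha}.$$

Uniqueness of Laplace transforms gives both formulas. Positivity follows from $0<P<1$. □

**PROOF OF THEOREM 2.4.** When $N_1>0$, let $\hat\gamma$ be $\mathbb G_n$ rescaled so that $\hat\gamma_1=g_1$. Put $\hat F_i=F_i^{\hat\gamma}$ and $\theta_x=\log(\hat\gamma_x/g_x)$. Set $\theta_x=-\infty$ if $N_1N_x=0$.

*Step 1: A bound for each coordinate.* We show that

$$\text{(a)}\qquad E\min(\theta_x^2,1)\le C/(nq_x).$$

Fix $x\ne1$, and define $V_i,P_i,\xi_i$ from $w_i$ as in Lemma 5.2. Merge $1$ and $x$ into one point with weights $V_i$. Let $\mathcal F$ be generated by the merged weights and merged observations, and put $D_i=1\{X_i\in\{1,x\}\}$.

When $\sum D_i>0$, Vardi's estimator for the merged data gives a vector $\tilde\gamma$ with $\tilde\gamma_1=g_1$ and $\tilde\gamma_x=g_x$. Write $\tilde F_i=F_i^{\tilde\gamma}$ and $f_i=\tilde F_i\{1,x\}$. Then (5.1) holds for $\tilde\gamma$ outside $\{1,x\}$. The $f_i$ are $\mathcal F$-measurable, $\sum f_i=\sum D_i$, and $\tilde F_i\{x\}=f_iP_i$. Define

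$$S=N_x-\sum_if_iP_i,\qquad \Gamma=\sum_if_i^2P_i(1-P_i).$$

Suppose $N_1N_x>0$. By Lemma 5.1, applied in both directions,

$$\text{(b)}\qquad \log(\hat\gamma_y/\tilde\gamma_y)\text{ lies between }0\text{ and }\theta_x\text{ for every }y\in A .$$

If $\theta_x\ge0$, (b) implies

$$\hat F_i\{x\}\ge\frac{\tilde F_i\{x\}}{1-(1-e^{-\theta_x})\tilde F_i\{1\}}\ge\tilde F_i\{x\}+(1-e^{-\theta_x})\tilde F_i\{x\}\tilde F_i\{1\}.$$

Sum over $i$ and use (5.1). If $\theta_x<0$, exchange the roles of $1$ and $x$. In either case,

$$\text{(c)}\qquad 1-e^{-|\theta_x|}\le|S|/\Gamma .$$

The law of a merged observation given $w_i$ depends only on the merged weights. So, given $\mathcal F$, the pairs $(P_i,X_i)$ are independent, $P_i$ has its conditional law given $V_i$, and $X_i=x$ with conditional probability $D_iP_i$ given $P_i$. Lemma 5.2 yields

$$\text{(d)}\qquad E(S\mid\mathcal F)=\rho\sum(D_i-f_i)=0,\qquad \operatorname{Var}(S\mid\mathcal F)\le2n\rho\le Cnq_x .$$

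This exact centering is why fitting all the other coordinates causes no trouble.

Next, $\mu=E(\Gamma\mid\mathcal F)=\rho(1-\rho)\sum f_i^2\chi(\xi_i)$. Choose $c_0>0$ with $P(\chi(\xi)<c_0)\le q_1/16$. Outside an $\mathcal F$-measurable event of probability at most $C/n$, we have $\sum D_i\ge nq_1/2$, and at most $nq_1/8$ of the $\chi(\xi_i)$ are below $c_0$. Then at least $nq_1/4$ of the $f_i$ are at least $q_1/4$. Since $\rho(1-\rho)\ge q_1q_x$, it follows that $\mu\ge cnq_x$.

The conditional variance of $\Gamma$ is at most $\mu$, so $P(\Gamma<\mu/2\mid\mathcal F)\le4/\mu$. Also $P(N_1N_x=0)\le C/(nq_x)$. These bounds, with (c) and (d), prove (a).

*Step 2: Finite-dimensional limits.* By (a), $\theta_y=O_p(n^{-1/2})$ for each fixed $y$. Hence, for fixed $k$, the conditional laws of $\hat F_i$ and $F_i$ on $\{1,\dots,k\}$ differ by $o_p(1)$ uniformly in $i$. Their average masses outside this set both tend to $\sum_{y>k}q_y$, by (5.1) and the law of large numbers. Let $k\to\infty$ and use (b). For fixed $x$ we obtain

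$$\text{(e)}\qquad n^{-1}\sum_i\|\tilde F_i-F_i\|_1\to_p0 .$$

Put $u=1_{\{x\}}/q_x-1_{\{1\}}/q_1$. Let $\Delta=\log(\hat\gamma/\tilde\gamma)$ on $A$ and $\Delta=0$ elsewhere. With probability tending to one, $\|\Delta\|_\infty=|\theta_x|$ and $\operatorname{Cov}_Q(u,\Delta)=\theta_x$. The likelihood equations and Taylor's formula give

$$S\,(q_x^{-1}+q_1^{-1})=\sum_i(\hat F_i-\tilde F_i)(u)=\sum_i\operatorname{Cov}_{\tilde F_i}(u,\Delta)+O(n\theta_x^2).$$

The signed measures $(u-F_i(u))F_i$ are independent, identically distributed and bounded in $\ell^1$. By polarizing (2.2), their mean is $\alpha uQ$. The law of large numbers in $\ell^1$ and (e) show that the right side above is $n\alpha\theta_x+o_p(\sqrt n)$.

Since $\sum f_i=\sum D_i$, we may also write

$$S=\sum_i\big[1\{X_i=x\}-\rho D_i-f_i(P_i-\rho)\big].$$

Replace $f_i$ here by $F_i\{1,x\}$, which is also $\mathcal F$-measurable. The change has conditional mean zero. Its conditional variance is at most $\sum(f_i-F_i\{1,x\})^2$, which is $o_p(n)$ by (e). After the replacement, the $i$th summand times $q_x^{-1}+q_1^{-1}$ equals $u(X_i)-F_i(u)$. Thus

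$$\sqrt n\,\theta_x=\frac1{\alpha\sqrt n}\sum_i[u(X_i)-F_i(u)]+o_p(1).$$

By (2.2) and the multivariate CLT, the finite-dimensional laws of $\sqrt n(\hat\gamma-g)$ converge to those of $(g_x(Y_x-Y_1))_x$.

*Step 3: An upper envelope.* Bound (a) does not control large values of $\hat\gamma_x$. Let $J$ consist of the first $\lfloor N_1/2\rfloor$ indices with $X_i=1$. Let $\gamma^\circ$ be Vardi's estimator from the observations outside $J$, scaled so that $\gamma^\circ_1=g_1$. For $y\ne1$,

$$\sum_{i\notin J}\hat F_i\{y\}\le N_y=\sum_{i\notin J}F_i^{\gamma^\circ}\{y\},$$

so Lemma 5.1 gives $\hat\gamma\le\gamma^\circ$. With $\bar H=72g_1^\alpha/q_1^2$, we claim that the event

$$\Omega_n=\Big\{N_1\ge nq_1/2,\ \ \sum_y(\gamma_y^\circ)^\alpha\le\bar H\Big\}$$

has probability tending to one.

For $\gamma$ supported on $A$, the set $\mathcal H_\gamma=\{w:F_w^\gamma\{1\}\ge q_1/8\}$ is a half-space in the coordinates $(w(y))_{y\in A}$. If $N_1\ge nq_1/2$, the likelihood equation for $\gamma^\circ$ at the point $1$ shows that at least $nq_1/8$ of the $w_i$ lie in $\mathcal H_{\gamma^\circ}$.

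Given $X_1,\dots,X_n$, the $w_i$ are independent. For $n$ independent variables and a class of sets of VC dimension $d$, the expected largest difference between empirical frequency and average probability is at most $C\sqrt{d/n}$. This follows by symmetrization and chaining [van der Vaart and Wellner (1996), Sections 2.2, 2.3 and 2.6]. Here $d\le|A|$, and $E|A|\le\sum\min(1,nq_y)=o(n)$.

The average conditional law of the $w_i$ is $\sum(N_y/n)\mathcal L(w\mid X=y)$. Its total variation distance from $\Lambda_\alpha$ is at most $\sum|N_y/n-q_y|\to_p0$. Hence $\Lambda_\alpha(\mathcal H_{\gamma^\circ})\ge q_1/9$ with probability tending to one. On the other hand, Theorem 2.1 and Markov's inequality give

$$\Lambda_\alpha(\mathcal H_\gamma)\le\frac{8\gamma_1^\alpha}{q_1\sum_y\gamma_y^\alpha}$$

for every $\gamma$. The claim follows.

*Step 4: Moments and tightness.* Let $\mathcal E$ be generated by all the $X_i$ and by the $w_i$ with $i\notin J$. Both $\gamma^\circ$ and $\Omega_n$ are $\mathcal E$-measurable. Given $\mathcal E$, the $w_i$ with $i\in J$ are independent, with density $F_w\{1\}/q_1$ relative to $\Lambda_\alpha$.

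Work on $\Omega_n$, with $n$ large. Fix $x\in A\setminus\{1\}$ and $g_x\le t\le\bar H^{1/\alpha}$. Call $w$ *favorable* if

$$1\le w(1)\le2,\qquad\sum_{y\ne1,x}(\gamma_y^\circ+g_y)w(y)\le1,\qquad3\le tw(x)\le6 .$$

Under $\Lambda_\alpha$ these three events are independent. The first has a fixed positive probability. The second has probability bounded below, since the sum is a stable variable with scale at most $(\bar H+H)^{1/\alpha}$. The third has probability at least $ct^\alpha$. A favorable $w$ has $G(w)\le9$, and hence $F_w\{1\}\ge g_1/9$. So the number of favorable $w_i$ with $i\in J$ is conditionally binomial, with mean at least $c'nt^\alpha$.

If $\hat\gamma_x\ge t$ and $w_i$ is favorable, then $\hat\gamma\le\gamma^\circ$ gives $\hat F_i\{x\}\ge1/2$. By (5.1) there can then be at most $2N_x$ favorable indices. Chernoff's bound gives

$$P(\hat\gamma_x\ge t\mid\mathcal E)\le\exp(2N_x-c''nt^\alpha).$$

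For $t>\bar H^{1/\alpha}$ the probability is zero. Integrate over $t$, using $2/\alpha=3$ and $N_x\ge1$. On $\Omega_n$ this gives

$$\text{(f)}\qquad E(\hat\gamma_x^2\mid\mathcal E)\le g_x^2+C(N_x/n)^3 .$$

The bound is trivial when $x\notin A$.

Recall that $g_x=(Hq_x)^{3/2}$. If $nq_x\ge1$, (f) gives $E[\hat\gamma_x^2;\Omega_n]\le Cq_x^3$. Since $|\hat\gamma_x-g_x|\le(\hat\gamma_x+g_x)\min(|\theta_x|,1)$, the Cauchy–Schwarz inequality and (a) give

$$\text{(g)}\qquad E\big[|\hat\gamma_x-g_x|;\Omega_n\big]\le Cq_x/\sqrt n .$$

If $nq_x<1$, (f) bounds the left side of (g) by $2g_x+Cn^{-3/2}EN_x^{3/2}$. As $EN_x^{3/2}\le2nq_x$, (g) holds again.

Because $\sum q_x=1$, (g) makes the $\ell^1$ tails of $\sqrt n(\hat\gamma-g)$ uniformly small in probability. With Step 2, this proves convergence in $\ell^1$ to $(g_x(Y_x-Y_1))_x$. The delta method for the map $\gamma\mapsto\gamma/\sum\gamma_y$ gives the limit $\mathbb Z$. □

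## 6. Further problems.

**PROBLEM 6.1 (Other classes of functions).** Our exact results concern losses that are sums over strata. For which classes $\mathbf H$ on a general space does the loss $\sup_{h\in\mathbf H}|\hat G(h)-G(h)|$ admit a fixed design of bounded cost? The threshold at $p=2$ suggests that the geometry of the norm decides.

**PROBLEM 6.2 (Vardi's estimator in finite samples).** Theorem 2.3 is proved for $\tilde{\mathbb G}_n$. We have not shown that $\mathbb G_n$ satisfies the same bound under the tempered design.

**PROBLEM 6.3 (Costly or restricted biasing).** We have charged the same amount for every draw, whatever its biasing function. The best fixed design remains to be found when very uneven weights are expensive, or when only a given family of biasing functions is available.
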